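\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{\textbf{Proof}}: }
\newcommand{\qedbox}{{\hspace{\stretch{1}}\rule{1ex}{1ex}}\medskip}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\title{Stackelberg Contention Games with Anonymous Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network manager can discipline selfish users of a slotted collision channel by threatening to jam it. We ask where he can lead the users when he cannot tell them apart and knows only the exact frequencies of slots with $0,1,\ldots,K-1$ transmitters. His rule is fixed, and the users revise pure strategies one at a time. For a target with all transmission probabilities strictly between 0 and 1, the answer is a parity condition: the distinct probabilities must admit increasing labels from $\{1,\ldots,K\}$ such that every shared probability has an odd label. If the condition fails, no rule that leaves the target unjammed brings the users back after every small perturbation. If it holds, a continuous rule leaves the target unjammed and makes it the only pure Nash equilibrium, apart from its permutations and the collapse equilibria that no rule can remove. Best responses in random order then converge almost surely to a permutation of the target whenever all initial probabilities are below 1. In particular, with idle/success/collision feedback and at least three users, the manager can stably favor one user, but he can neither favor two nor hold back one.
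\end{abstract}

\section{Introduction}

On a random access channel, a user gains by transmitting more often and everybody else loses. Park and van der Schaar \cite{park} proposed to correct this incentive with a network manager who jams the channel at a rate that depends on the transmission probabilities of the users. When the manager observes each of these probabilities, their intervention function, based on total relative deviation (TRD), sustains any interior target as an equilibrium at which no jamming takes place.

A manager who listens to the channel may hear how crowded a slot is without learning who is in it. Section 5.3.3 of \cite{park} considers the extreme case in which he observes only the frequency of idle slots. It constructs an intervention function for symmetric targets and asserts that the manager is confined to them. As a statement about equilibrium, the assertion is too strong, because the idle frequency is enough to sustain every interior target (Proposition 1 below). Yet it points to a real difficulty. Many profiles produce the same observation, and the users have no evident reason to settle on the intended one. This suggests the question of the present paper. \emph{How unequally can a manager who cannot identify the users treat them, if the outcome has to emerge from their own adjustments?}

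Later work on intervention does not answer this question. The general theory in \cite{theory} lets the manager select his preferred equilibrium by recommending it. Noisy estimates of individual transmission probabilities are treated in \cite{canzian}. In \cite{imperfect}, a device that senses idle and busy slots sustains a symmetric profile among users with two actions, and ternary feedback and feedback on the number of transmitters are named as open extensions. The closest result is that of Xiao, Park, and van der Schaar \cite{xiao} on power control. They obtain uniqueness and an adjustment process when individual powers are monitored, and they find that a rule based on aggregate received power can sustain a target but rarely as the only equilibrium. A separate literature steers agents with convex costs by updating a common incentive signal over time (e.g., \cite{gram}). We are not aware of an earlier characterization of the targets that a fixed anonymous rule can make unique or attracting in a contention game.

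We say that the manager has \emph{resolution} $K$ if he observes the exact frequencies of slots with $0,1,\ldots,K-1$ transmitters. Carrier sensing is the case $K=1$, and idle/success/collision feedback is the case $K=2$. To each interior target $\tp$ we attach an integer $\kappa(\tp)$, computed from the numbers of users that share each transmission probability. For pure strategies and fixed intervention functions, we prove the following.
\begin{enumerate}
\item If $K<\kappa(\tp)$, then under any intervention function that vanishes at the target there are profiles arbitrarily close to it from which no sequence of profitable unilateral moves converges to the target or to a permutation of it.
\item If $K\geq\kappa(\tp)$, then there is a continuous intervention function that vanishes at the target and whose Nash equilibria are exactly the permutations of the target and the profiles at which two or more users always transmit. No anonymous function sustaining the target has fewer equilibria.
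\item Under that function, best responses in random order converge almost surely to a permutation of the target from every profile in $[0,1)^n$. Global convergence therefore requires no more information than local recovery.
\end{enumerate}

Two known ideas enter the analysis. The first is a potential function \cite{ms} of the kind Nash used for his smoothed demand game \cite{nash}. The second is that an extremum of one power sum, with other power sums held fixed, has coordinates whose multiplicities alternate between arbitrary and one. This was found by Ursell \cite{ursell} and is central to the work of Arnold, Givental, and Kostov on Vandermonde varieties \cite{arnold,givental,kostov}; see \cite{abdr} for a recent account. Our parity condition is their pattern, and the first result follows once the two ideas are connected. Most of our work goes into the second result, where a function of only $K$ observed numbers has to remove every unwanted equilibrium of an $n$-user game.

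Section 2 describes the model. Section 3 states the three results and combines them into a characterization. Section 4 works out what the characterization means for common types of feedback, Section 5 gives numerical examples, and Section 6 concludes. The two longer proofs are in the appendices.

\section{Contention Game Model}

We use the model of \cite{park}. There is a set $N=\{1,\ldots,n\}$ of users, $n\geq2$, and user $i$ chooses a transmission probability $p_i\in[0,1]$. Before they choose, the manager commits to an \emph{intervention function} $g:[0,1]^n\to[0,1]$, which gives the probability with which he jams a slot. A packet gets through if nobody else transmits, so the payoff of user $i$ is
\begin{equation}
u_i(\p;g)=v_i\,p_i\,(1-g(\p))\prod_{j\neq i}(1-p_j),
\end{equation}
where $v_i>0$ is its valuation. The resulting game among the users is denoted by $\Gamma_g$. The manager has a \emph{target} $\tp$, and $(g,\tp)$ is a \emph{Stackelberg equilibrium} if $\tp$ is a Nash equilibrium of $\Gamma_g$ and $g(\tp)=0$.

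Let $q_k(\p)$ be the probability that exactly $k$ users transmit in a slot. The following assumptions hold throughout.
\begin{enumerate}
\item Users always have packets, transmit independently, and pay no transmission cost.
\item A strategy is a single transmission probability. Nash equilibria are in pure strategies.
\item The target is interior, that is, $\tp\in(0,1)^n$.
\item For some $K\in\{1,\ldots,n\}$, the manager observes $q_0(\p),\ldots,q_{K-1}(\p)$ without error, and he observes nothing else.
\end{enumerate}

\begin{definition}
An intervention function has \emph{resolution $K$} if it depends on $\p$ only through $(q_0(\p),\ldots,q_{K-1}(\p))$.
\end{definition}

Such a function is invariant under permutations of the users. This does not stop it from sustaining an asymmetric target.

\begin{proposition}
For every target $\tp$ there is a continuous intervention function $g$ of resolution 1 such that $(g,\tp)$ is a Stackelberg equilibrium.
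\end{proposition}

\pf Let $\alpha=\max_i(1-\tilde p_i)/\tilde p_i$ and $g(\p)=1-\min\{1,(q_0(\p)/q_0(\tp))^{\alpha}\}$. Against $\tp_{-i}$, the payoff of user $i$ is proportional to $p_i$ on $[0,\tilde p_i]$ and to $p_i(1-p_i)^\alpha$ on $[\tilde p_i,1]$. The latter function decreases there because $\tilde p_i\geq1/(1+\alpha)$. \qedbox

The analogous fact for power control is in \cite{xiao}. Proposition 1 says nothing about other equilibria or about adjustment. To study these we use
\begin{equation}
\Psi(\p)=(1-g(\p))\prod_{i\in N}p_i .
\end{equation}
A unilateral move that strictly raises the payoff of user $i$ raises $p_i(1-g(\p))$, so it does not lower $\Psi$. Moreover, if $\p_{-i}$ is interior, then $u_i(\cdot,\p_{-i};g)$ is a positive multiple of $\Psi(\cdot,\p_{-i})$. In particular, an interior maximizer of $\Psi$ is a Nash equilibrium.

\section{Stackelberg Contention Game with Anonymous Observation}

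A \emph{class} of a profile is a maximal set of users with the same transmission probability. We list the classes in increasing order of that probability and write $n_1,\ldots,n_L$ for their sizes.

\begin{definition}
The \emph{index} $\kappa(\tp)$ is the least $K$ for which there are integer labels $1\leq j_1<\cdots<j_L\leq K$ such that $j_l$ is odd whenever $n_l\geq2$.
\end{definition}

The index can be computed greedily. Set $j_1=1$. Given $j_{l-1}$, take the next integer, but skip it if it is even and $n_l\geq2$. By induction these labels are as small as possible, so $\kappa(\tp)=j_L$. For example, class sizes $(3,1)$ give index 2, while $(1,3)$ give index 3.

It is convenient to describe a profile in $[0,1)^n$ by the odds $x_i=p_i/(1-p_i)$, and we use $\p$ and $\x$ interchangeably. Define
\begin{equation}
\phi_0(t)=\log\frac{t}{1+t},\qquad
\phi_k(t)=\int_0^t\frac{s^{k-1}}{1+s}\,ds\quad(k\geq1),\qquad
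m_k(\x)=\sum_{i\in N}\phi_k(x_i).
\end{equation}
Then $m_0=\log\prod_ip_i$, and
\begin{equation}\label{eq:der}
\phi_k'(t)=\frac{t^k}{t(1+t)}\qquad(k\geq0).
\end{equation}
We have $m_1=-\log q_0$ and $m_k+m_{k+1}=\frac1k\sum_ix_i^k$ for $k\geq1$, while $q_k/q_0$ is the $k$th elementary symmetric polynomial of $\x$. By Newton's identities, observing $(q_0,\ldots,q_{K-1})$ on $[0,1)^n$ is the same as observing the \emph{moments} $\mathbf m=(m_1,\ldots,m_K)$. We also write $\boldsymbol\phi=(\phi_1,\ldots,\phi_K)$.

\subsection{Recoverable Targets}

An \emph{improvement path} is a sequence of profiles in which, at each step, either nothing changes or one user changes its strategy and strictly raises its payoff.

\begin{definition}
The target $\tp$ is \emph{recoverable} under $g$ if, from every profile in some neighborhood of $\tp$, at least one improvement path of $\Gamma_g$ converges to a permutation of $\tp$.
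\end{definition}

This is a weak requirement. The order and the sizes of the moves may be chosen in the most favorable way, the path may leave the neighborhood, and the users may exchange roles.

\begin{proposition}
Let $g$ have resolution $K$ and satisfy $g(\tp)<1$. Suppose that either
\begin{enumerate}
\item[(a)] $g$ is lower semicontinuous at $\tp$, and $\tp$ is recoverable under $g$; or
\item[(b)] $g$ is continuous, $g(\p)=1$ whenever $q_0(\p)=0$, and every interior Nash equilibrium of $\Gamma_g$ is a permutation of $\tp$.
\end{enumerate}
Then $\kappa(\tp)\leq K$.
\end{proposition}

\pf The argument is given in Appendix A. \qedbox

If $g(\tp)=0$, then $g$ is automatically lower semicontinuous at $\tp$. Part (a) therefore covers every Stackelberg equilibrium, however irregular the intervention function is.

The reason for the parity condition is as follows. Among profiles that look alike to the manager, $\Psi$ is proportional to $\prod_ip_i$ whatever $g$ is. A recoverable target must therefore maximize $m_0$ locally among profiles with its moments. By (\ref{eq:der}), the first-order conditions say that all the odds are roots of one polynomial of degree at most $K$. The slope of this polynomial alternates in sign between successive simple roots. Where the slope is positive, two users sharing the root could be moved apart so as to raise the product, and so only one user can be placed there.

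\subsection{Nash Equilibria under Moment-based Intervention}

Two kinds of additional equilibria cannot be avoided. Under an anonymous intervention function, every permutation of a Nash equilibrium is a Nash equilibrium. Also, if two or more users transmit with probability 1, then no unilateral move gives anybody a positive payoff. We call these profiles the \emph{collapse equilibria}. They are equilibria under every intervention function.

\begin{definition}
An intervention function $g$ \emph{fully implements} $\tp$ if $g(\tp)=0$ and the Nash equilibria of $\Gamma_g$ are exactly the permutations of $\tp$ and the collapse equilibria. It is \emph{regular} if it is continuous and $g(\p)=1$ holds exactly when $q_0(\p)=0$.
\end{definition}

A manager who observes identities has an easy task. With $\alpha$ as in Proposition 1, he can set $1-g(\p)=\prod_i\min\{1,((1-p_i)/(1-\tilde p_i))^\alpha\}$, which makes $\tilde p_i$ the unique best response to any $\p_{-i}\in[0,1)^{n-1}$. An anonymous manager has to make the users sort themselves into classes of the right sizes.

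Suppose that $\kappa(\tp)\leq K$. Using the greedy labels, choose $0<r_1<\cdots<r_K$ so that $r_{j_l}$ equals the odds of class $l$. In particular, $r_1=\min_i\tilde x_i$. Put
\begin{equation}
\tilde R(t)=\prod_{j=1}^K\Big(1-\frac{t}{r_j}\Big)=1+\sum_{k=1}^K\tilde c_kt^k,
\qquad \ell(\z)=\sum_{k=1}^K\tilde c_kz_k .
\end{equation}
The function $\ell(\boldsymbol\phi'(t))=(\tilde R(t)-1)/(t(1+t))$ is negative on $(0,r_1]$, and its value at $0$ is $\tilde c_1<0$. Hence there is $\eta>0$ such that
\begin{equation}\label{eq:cone}
\ell(\boldsymbol\phi'(t))+\eta\,|\boldsymbol\phi'(t)|\leq0\qquad(0\leq t\leq r_1),
\end{equation}
where $|\cdot|$ is the Euclidean norm. For $\Lambda\geq1$ and $\z\in\mathbb R^K$, define
\begin{equation}\label{eq:h}
S(\z)=\frac{\max\{\ell(\z)+\eta|\z|,\,0\}^3}{\eta^2|\z|^2},\qquad
h_\Lambda(\z)=\ell(\z)-S(\z)-\sum_{k=1}^K\Lambda^{K+1-k}z_k^2,
\end{equation}
with $S(\mathbf0)=0$. Let $\Delta(\x)=\mathbf m(\x)-\mathbf m(\tx)$ be the observed deviation of the moments. The \emph{moment-based intervention function} is
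\begin{equation}\label{eq:g}
g(\p)=\begin{cases}1-e^{h(\Delta(\x))}&\text{if }q_0(\p)>0,\\ 1&\text{if }q_0(\p)=0,\end{cases}
\end{equation}
where $\Lambda$ is large and $h$ is a small perturbation of $h_\Lambda$ constructed in Appendix B.

\begin{proposition}
If $\kappa(\tp)\leq K$, then $h$ can be chosen so that (\ref{eq:g}) is a regular intervention function of resolution $K$ that fully implements $\tp$.
\end{proposition}

\pf The construction is completed in Appendix B. \qedbox

Each part of $h$ has a separate purpose. The linear term makes the target satisfy the first-order conditions of the users. The term $S$ creates a kink that allows the manager to stay silent at the target. The quadratic term corrects the moments in order of priority, with $m_1$ first. This ordering guarantees that every unwanted stationary point has a class whose members would raise $\Psi$ by moving apart together. Such a point can still be a Nash equilibrium, because one member moving alone changes the moments and is punished. The final perturbation weakens the curvature of the punishment near these points until moving alone is profitable.

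\subsection{Convergence to the Target}

In the \emph{random best-response process}, one user is drawn in each period, uniformly and independently of the past. It keeps its strategy if that strategy is a best response, and otherwise it switches to any best response. The intervention function stays fixed, in contrast with the adjustment procedure in Section 3.3 of \cite{park}.

\begin{proposition}
Let $g$ be a regular intervention function of resolution $K$ that fully implements $\tp$. From every initial profile in $[0,1)^n$, the random best-response process converges almost surely to a permutation of $\tp$. If the initial profile is close enough to $\tp$, the limit is $\tp$ itself.
\end{proposition}

\pf Against $\p_{-i}\in[0,1)^{n-1}$, best responses exist, lie in $(0,1)$, and maximize $\Psi(\cdot,\p_{-i})$. Hence $\Psi(\p^t)$ is nondecreasing, and it is positive once every user has been drawn. The function
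\begin{equation}
\gamma(\p)=\max_{i}\max_{p_i'}\Psi(p_i',\p_{-i})-\Psi(\p)
\end{equation}
is continuous, and the conditional expected increase of $\Psi$ in period $t$ is at least $\gamma(\p^t)/n$. Since $0\leq\Psi\leq1$, we get $E\sum_t\gamma(\p^t)\leq n$, so $\gamma(\p^t)\to0$ almost surely. Every limit point then has $\Psi>0$ and $\gamma=0$. It is an interior Nash equilibrium and hence a permutation of $\tp$.

Distinct permutations of $\tp$ differ in at least two coordinates. A unilateral move cannot pass between small neighborhoods of two of them, so the sequence converges. Finally, the maximizers of $\Psi$ are exactly the permutations of $\tp$. A path that starts close to $\tp$ keeps $\Psi$ close to its maximum, so it stays in the union of these neighborhoods and therefore in the neighborhood of $\tp$. \qedbox

Realizations of the process are improvement paths. Propositions 2--4 thus give our characterization.

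\begin{corollary}
For every interior target $\tp$ and every $K\in\{1,\ldots,n\}$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\kappa(\tp)\leq K$.
\item[(ii)] $\tp$ is recoverable under some intervention function of resolution $K$ that vanishes at $\tp$.
\item[(iii)] Some regular intervention function of resolution $K$ fully implements $\tp$.
\item[(iv)] Under some regular intervention function of resolution $K$ that vanishes at $\tp$, the random best-response process converges almost surely to a permutation of $\tp$ from every profile in $[0,1)^n$.
\end{enumerate}
\end{corollary}

When these conditions hold, we call the target \emph{attainable} with resolution $K$.

\section{Informational Requirements of Targets}

\subsection{Carrier Sensing}

A target has index 1 exactly when it is symmetric. The assertion of \cite{park} that the idle frequency forces equal treatment thus becomes true once the target is required to be recoverable. The largest system utilization ratio $q_1$ among targets attainable with $K=1$ is $(1-1/n)^{n-1}$, which tends to $1/e$.

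\subsection{Ternary Feedback}

With $K=2$ the only labels are 1 and 2, and label 2 holds at most one user.

\begin{corollary}
An interior target is attainable with idle/success/collision feedback if and only if it is symmetric, or $n-1$ users share one transmission probability and the remaining user has a higher one.
\end{corollary}

For $n\geq3$, the manager can give one user an advantage of any size. He cannot give an advantage to two users or a disadvantage to one user, however small it is. The targets $(\epsilon,\ldots,\epsilon,1-(n-1)\epsilon)$ with small $\epsilon>0$ are attainable, so the supremum of the utilization ratio rises to 1, at the price of a very unequal allocation.

\subsection{Higher Resolution}

In the greedy labeling the first class adds 1 to the index, and class $l\geq2$ adds between 1 and $\min\{n_l,2\}$. A class of size at least two that follows an odd label adds exactly 2.

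\begin{corollary}
A target with $L$ classes satisfies $L\leq\kappa(\tp)\leq\min\{n,2L-1\}$. If every class other than the lowest has at least two members, the least resolution with which it is attainable is exactly $2L-1$.
\end{corollary}

Thus a system of $L$ service levels, each shared by several users, needs resolution $2L-1$ regardless of the number of users and of the probabilities assigned to the levels.

\section{Illustrative Results}

\subsection{Small Networks}

Let $n=3$ and consider the profiles
\begin{equation}
\p=\Big(\frac1{16},\frac13,\frac13\Big),\qquad \p'=\Big(\frac16,\frac16,\frac25\Big).
\end{equation}
Both produce idle slots, successes, and collisions with frequencies $5/12$, $4/9$, and $5/36$. A manager with ternary feedback cannot distinguish them, and by Proposition 1 he can sustain either one. However, their indices are 3 and 2. He can fully implement $\p'$, whereas $\p$ is not recoverable in any Stackelberg equilibrium available to him. Table 1 lists all cases for four users.

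\begin{center}
\begin{tabular}{|l|c|}
\hline
Class sizes, lowest probability first & Least resolution\\
\hline
$(4)$ & 1\\
$(3,1)$ & 2\\
$(2,2)$, $(1,3)$, $(2,1,1)$, $(1,1,2)$ & 3\\
$(1,2,1)$, $(1,1,1,1)$ & 4\\
\hline
\end{tabular}

\medskip Table 1. Least resolution with which a target is attainable when $n=4$
\end{center}

\subsection{Heterogeneous Users}

Section 6.2 of \cite{park} considers valuations $v_i=i$ and the nonsymmetric Nash bargaining solution $\tilde p_i=2i/(n(n+1))$. This target has index $n$. Its distance, in the maximum norm, from the targets attainable with resolution $K$ is
\begin{equation}
\frac{M-1}{n(n+1)},\qquad\text{where }M=\left\lceil\frac{n-\lfloor K/2\rfloor}{\lceil K/2\rceil}\right\rceil .
\end{equation}
Indeed, at most $\lfloor K/2\rfloor$ users have even labels, so some class has at least $M$ members. Their desired probabilities span an interval of length at least $2(M-1)/(n(n+1))$. Conversely, we can cut $1,\ldots,n$ into $K$ consecutive groups, with one user in each even group and at most $M$ in each odd group, and give each group the midpoint of its desired probabilities. Table 2 expresses the distance as a fraction of the average probability $1/n$.

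\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$n$ & $K=1$ & $K=2$ & $K=3$ & $K=4$ & $K=5$ & $K=10$\\
\hline
10 & 0.818 & 0.727 & 0.364 & 0.273 & 0.182 & 0\\
100 & 0.980 & 0.970 & 0.485 & 0.475 & 0.317 & 0.178\\
\hline
\end{tabular}

\medskip Table 2. Relative distance from the bargaining solution to the attainable targets
\end{center}

When $n$ is large relative to $K$, nearly all of the improvement comes at odd values of $K$.

\section{Conclusion}

We have determined the interior targets to which a manager can lead selfish users when he observes only how often $0,1,\ldots,K-1$ of them transmit. The answer depends only on the ordered sizes of the classes of the target. Below the required resolution, even local recovery fails. At that resolution, one continuous intervention function removes every avoidable pure equilibrium and makes random best responses converge from all of $[0,1)^n$, with no jamming in the limit.

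The results assume exact observation, a fixed intervention function, and unilateral revisions. They do not cover mixed equilibria or simultaneous revisions. The constant $\Lambda$ and the perturbation in Proposition 3 come from compactness and genericity arguments, and we have no bound on the speed of convergence. Obtaining such a bound would be the next step toward a protocol.

\appendix

\section{Proof of Proposition 2}

The following notion is used in both appendices. A nonzero real polynomial $R$ \emph{supports} $\x\in[0,\infty)^n$ if $R(0)\geq0$, $R(x_i)=0$ for all $i$, and $R'(x_i)\leq0$ whenever $x_i=0$ or $x_i=x_j$ for some $j\neq i$.

\medskip
\noindent\textbf{Step 1.} \emph{$\tx$ is a local maximizer of $m_0$ subject to $\mathbf m(\x)=\mathbf m(\tx)$.}

Let $\p$ be close to $\tp$ and have the same moments, so that $g(\p)=g(\tp)<1$. It suffices to show that $\Psi(\p)\leq\Psi(\tp)$. Under (a), $\Psi$ is nondecreasing along a path from $\p$ that converges to a permutation of $\tp$. At that permutation, $\Psi$ is upper semicontinuous and equals $\Psi(\tp)$, because $g$ is symmetric. Under (b), $\Psi$ has a positive maximum. A maximizer is interior, hence a Nash equilibrium, hence a permutation of $\tp$. The inequality follows in both cases.

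\medskip
\noindent\textbf{Step 2.} \emph{Some polynomial of degree at most $K$ supports $\tx$.}

Let $\tilde b_1<\cdots<\tilde b_L$ be the odds of the classes. Give the members of class $l$ odds $b_l$ close to $\tilde b_l$. If $n_l\geq2$, move two of them further, to $b_l\pm\sqrt{s_l}$ with $s_l\geq0$. Each $m_k$ is even in $\sqrt{s_l}$, so it extends to an analytic function of $(\bb,\mathbf s)$ near $(\tilde\bb,\mathbf0)$. At that point,
\begin{equation}
\frac{\partial m_k}{\partial b_l}=n_l\,\phi_k'(\tilde b_l),\qquad
\frac{\partial m_k}{\partial s_l}=\phi_k''(\tilde b_l).
\end{equation}
We apply the Fritz John conditions \cite{mf}, which need no constraint qualification, to the maximization of $m_0$ subject to fixed $m_1,\ldots,m_K$ and $\mathbf s\geq\mathbf0$. They give multipliers $c_0\geq0$, $c_1,\ldots,c_K$, and $\nu_l\geq0$, not all zero, such that $f=\sum_{k=0}^Kc_k\phi_k$ satisfies $f'(\tilde b_l)=0$ for all $l$ and $f''(\tilde b_l)=-\nu_l$ when $n_l\geq2$. The $c_k$ cannot all vanish, since then the $\nu_l$ would vanish too. By (\ref{eq:der}), $f'(t)=R(t)/(t(1+t))$ with $R(t)=\sum_kc_kt^k$. Hence $R$ supports $\tx$.

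\medskip
\noindent\textbf{Step 3.} \emph{The roots of $R$ provide the labels.}

List the positive roots of $R$ in nondecreasing order, with multiplicities. If $R$ is negative just to the right of 0, then $R(0)=0$, and we put one copy of 0 at the head of the list. The list has at most $K$ entries. A simple positive root has $R'<0$ exactly when its position is odd. A multiple positive root occupies consecutive positions, one of which is odd. We can therefore label each class with a position of its root, choosing an odd position whenever $n_l\geq2$. Thus $\kappa(\tp)\leq K$.

\section{Proof of Proposition 3}

\subsection{Two Lemmas}

\begin{lemma}
Suppose that polynomials $R^\nu$ of degree at most $K$ support $\x^\nu$, that $R^\nu\to R\neq0$, and that $\x^\nu\to\x\in[0,\infty)^n$. Then $R$ supports $\x$.
\end{lemma}

\pf Only the condition on $R'$ needs an argument. If $x_i=x_j$ with $i\neq j$, then $(R^\nu)'\leq0$ somewhere in the closed interval between $x_i^\nu$ and $x_j^\nu$, by the definition or by Rolle's theorem. If $x_i=0$, the same holds in $[0,x_i^\nu]$, by the definition or by the mean value theorem. Now let $\nu\to\infty$. \qedbox

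The next lemma is a version, for the functions $\phi_k$, of Ursell's extremal results on power sums \cite{ursell} (see also \cite[Section 2]{abdr}). We prove it by counting sign changes, a standard method for Chebyshev systems \cite{ks}.

\begin{lemma}
Let $\x,\y\in[0,\infty)^n$, and suppose that $\y$ is not a permutation of $\x$. In (a) and (b), let $R$ support $\x$ and have degree $d$ and leading coefficient $c_d$.
\begin{enumerate}
\item[(a)] If $R(0)=0$ and $m_k(\y)=m_k(\x)$ for $1\leq k<d$, then $c_d\,(m_d(\y)-m_d(\x))<0$.
\item[(b)] If $R(0)>0$ and $m_k(\y)=m_k(\x)$ for $1\leq k\leq d$, then $\min_iy_i<\min_ix_i$.
\item[(c)] If the coordinates of $\x$ and $\y$ together take at most $K$ values, then $\mathbf m(\y)\neq\mathbf m(\x)$.
\end{enumerate}
\end{lemma}

\pf We begin with a fact about polynomials. Consider nodes $\tau_0\leq\cdots\leq\tau_s$ with alternating signs $\sigma_0,\ldots,\sigma_s\in\{\pm1\}$. Call them \emph{admissible} for a polynomial $Q\neq0$ if $\sigma_jQ(\tau_j)\leq0$ for all $j$, and if $\tau_j=\tau_{j+1}$ occurs only when $\sigma_j=-1$ and $Q'(\tau_j)\leq0$. For admissible nodes we claim:
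\begin{equation}\label{eq:alt}
\deg Q\geq s,\ \text{ and if }\deg Q=s\text{ then the leading coefficient has sign }-\sigma_s.
\end{equation}
Suppose that $\deg Q\leq s$, and let $W(t)=\prod_{j=0}^s(t-\tau_j)$. The coefficient of $t^s$ in $Q$ is the sum of the residues of $Q/W$. At a simple node the residue is $Q(\tau_j)/W'(\tau_j)$, and $W'(\tau_j)$ has sign $(-1)^{s-j}=\sigma_s\sigma_j$. No three nodes coincide. At a double node $\tau_j=\tau_{j+1}$, admissibility forces $Q(\tau_j)=0$. The pole is then at most simple, and the residue is $Q'(\tau_j)$ divided by a number of sign $(-1)^{s-j-1}=\sigma_s$. So every residue is zero or has sign $-\sigma_s$. They are not all zero, since $W$ does not divide $Q$. This proves (\ref{eq:alt}).

Now let $D(t)=\#\{i:y_i>t\}-\#\{i:x_i>t\}$. This is a nonzero integer-valued step function that vanishes for negative $t$ and for large $t$, and
\begin{equation}
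m_k(\y)-m_k(\x)=\int_0^\infty D(t)\,\frac{t^{k-1}}{1+t}\,dt\qquad(k\geq1).
\end{equation}
Ignoring its zeros, $D$ consists of $s+1$ runs with alternating signs $\sigma_0,\ldots,\sigma_s$. Let $Z$ be a monic polynomial of degree $s$ whose roots separate the runs. Then
\begin{equation}\label{eq:int}
\sigma_s\int_0^\infty\frac{D(t)Z(t)}{1+t}\,dt>0 .
\end{equation}
The integral is a linear combination of the differences $m_k(\y)-m_k(\x)$ for $1\leq k\leq s+1$, with coefficient 1 on the last. In case (c), $D$ has at most $K-1$ runs, so (\ref{eq:int}) proves (c).

Let $\tau_j$ be the left end of run $j$ if $\sigma_j=1$, and its right end if $\sigma_j=-1$. These nodes are nondecreasing. The function $D$ jumps upward at each of them, so each is a coordinate of $\x$. If $\tau_j=\tau_{j+1}$, then $\sigma_j=-1$ and the jump is at least 2, so that coordinate is repeated. A node can equal 0 only if it is $\tau_0$ and $\sigma_0=1$.

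In case (a), the nodes are admissible for $Q(t)=R(t)/t$. Indeed, at a positive node $Q=0$ and $Q'$ has the sign of $R'$, while at a zero node $Q(0)=R'(0)\leq0$. So $s\leq d-1$ by (\ref{eq:alt}). Then (\ref{eq:int}) forces $s=d-1$ and shows that $m_d(\y)-m_d(\x)$ has sign $\sigma_s$. By (\ref{eq:alt}), $c_d$ has sign $-\sigma_s$.

In case (b), all $x_i$ are positive and the nodes are admissible for $R$. By (\ref{eq:int}), $s\geq d$, so by (\ref{eq:alt}) no longer sequence is admissible for $R$. If $\sigma_0=1$, we could prepend the node 0 with sign $-1$. If $\sigma_0=-1$ and $\tau_0>\min_ix_i$, we could prepend $\min_ix_i$ with sign $1$. Hence $\sigma_0=-1$ and $\tau_0=\min_ix_i$. Thus $D(t)<0$ for some $t<\min_ix_i$, which means that some $y_i\leq t$. \qedbox

\subsection{Construction of the Intervention Function}

The function $S$ in (\ref{eq:h}) is nonnegative, continuous, positively homogeneous of degree one, and of class $C^2$ away from the origin. In particular, its gradient is bounded. For $\z\neq\mathbf0$ we have $S(\z)>\ell(\z)$, because $S\geq\ell+\eta|\z|$ when $\ell\geq0$. Hence $h_\Lambda(\mathbf0)=0$ and $h_\Lambda(\z)\leq-|\z|^2$. The polynomial $\tilde R$ supports $\tx$, and $\tilde R'<0$ at the odds of every class of size at least two, since such a class has an odd label.

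We consider functions $h=h_\Lambda+\psi$, where $\psi$ is of class $C^2$ with compact support in $\mathbb R^K\setminus\{\mathbf0\}$. We write $\|\psi\|=\sup|\psi|+\sup|\nabla\psi|$. If $h\leq0$, then (\ref{eq:g}) is a regular intervention function of resolution $K$ with $g(\tp)=0$. Continuity where $q_0=0$ holds because $\Delta_1\to\infty$ as $q_0\to0$.

On $(0,\infty)^n$, let $\Phi=\log\Psi=m_0+h\circ\Delta$. When $\Delta(\x)\neq\mathbf0$, (\ref{eq:der}) gives
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial x_i}=\frac{R_\x(x_i)}{x_i(1+x_i)},\qquad\text{where }
R_\x(t)=1+\sum_{k=1}^K\partial_kh(\Delta(\x))\,t^k .
\end{equation}
Call $\x\in[0,\infty)^n$ \emph{critical} for $h$ if $\Delta(\x)\neq\mathbf0$ and $R_\x(x_i)=0$ for all $i$. A critical point has positive coordinates and at most $K$ classes. Call it \emph{supported} if $R_\x$ supports $\x$. Every Nash equilibrium in $[0,1)^n$ is interior, because $g<1$ there. It is therefore critical unless $\Delta=\mathbf0$.

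\medskip
\noindent\textbf{Step 1.} \emph{A Nash equilibrium with $\Delta=\mathbf0$ is a permutation of $\tx$.}

Let $\y$ be interior, with $\Delta(\y)=\mathbf0$, and not a permutation of $\tx$. Lemma 2(b), applied to $\tilde R$, gives a user with $y_i<r_1$. The set $\{\z:\ell(\z)+\eta|\z|\leq0\}$ is a closed convex cone on which $S=0$. By (\ref{eq:cone}), it contains $\boldsymbol\phi(t)-\boldsymbol\phi(y_i)$ for $y_i\leq t\leq r_1$. Since $\psi$ vanishes near the origin, the right derivative of $\Phi$ in $x_i$ at $\y$ is $\tilde R(y_i)/(y_i(1+y_i))>0$. So $\y$ is not an equilibrium.

\medskip
\noindent\textbf{Step 2.} \emph{There is a cube $Y=[0,X]^n$ that contains all critical points, for all $\Lambda\geq1$ and $\|\psi\|\leq1$.}

Let $B$ bound all $|\partial_k(\ell-S)|+1$. Choose $X\geq1$ with $\phi_k(X)\geq m_k(\tx)+B+1$ for $k=1,\ldots,K$. If $x_i\geq X$, then every $\Delta_k(\x)\geq B+1$. All nonconstant coefficients of $R_\x$ are then at most $-2$, and $R_\x(x_i)<0$.

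\medskip
\noindent\textbf{Step 3.} \emph{There are $\lambda\geq1$ and a closed ball about $\tx$ that contains no critical point for $h_\Lambda$, for any $\Lambda\geq\lambda$.}

Define $G=\lambda|\Delta|^2-\ell\circ\Delta-m_0+m_0(\tx)$. Both $G$ and its gradient vanish at $\tx$. Its Hessian there is
\begin{equation}
2\lambda J^{\top}J-\mathrm{diag}\left(\frac{\tilde R'(\tilde x_i)}{\tilde x_i(1+\tilde x_i)}\right),
\end{equation}
where $J$ has columns $\boldsymbol\phi'(\tilde x_i)$. The vectors $\boldsymbol\phi'(t)=(1,t,\ldots,t^{K-1})/(1+t)$ at $L\leq K$ distinct points are linearly independent. So $\ker J$ consists of the vectors that sum to zero on each class. Such vectors vanish on classes of size one, and $\tilde R'<0$ on the other classes. The Hessian is thus positive definite on $\ker J$, and it is positive definite on $\mathbb R^n$ once $\lambda$ is large. Fix such a $\lambda$. Then $G>0$ in a punctured neighborhood of $\tx$. For $h=h_\Lambda$,
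\begin{equation}\label{eq:split}
m_0(\tx)-\Phi=G+S\circ\Delta+\sum_{k=1}^K(\Lambda^{K+1-k}-\lambda)\,\Delta_k^2 .
\end{equation}

We now use the curve selection lemma, in the manner of \cite[Section 3]{milnor}. Its semianalytic form \cite{loj} says that any point in the closure of a semianalytic set is the initial point of a real-analytic arc that lies in the set for all small positive parameter values. Consider the set of triples $(\x,1/\Lambda,|\Delta(\x)|)$ with $\Lambda\geq\lambda$ and $\x$ critical for $h_\Lambda$. It is semianalytic for $\x$ near $\tx$, as one sees by splitting according to the sign of $\ell(\Delta)+\eta|\Delta|$ and clearing denominators in $R_\x(x_i)=0$.

If the claim fails, the closure of this set contains a point whose first component is $\tx$. We obtain an analytic arc $\x(s)$ with $\x(0)=\tx$, along which $|\Delta|$ is analytic, such that $\x(s)$ is critical for some $\Lambda(s)\geq\lambda$ when $s>0$ is small. Along the arc, each of $G$, $S\circ\Delta$, and $\Delta_k^2$ is nonnegative, tends to 0 as $s\to0$, and is given by a convergent power series for small $s>0$. (The function $S\circ\Delta$ is either zero or a bounded quotient of analytic functions.) Their derivatives in $s$ are therefore nonnegative for small $s>0$. The derivative of $G$ is positive, because $\x(s)\neq\tx$. By (\ref{eq:split}) with $\Lambda$ held at $\Lambda(s)$, we get $\nabla\Phi(\x(s))\cdot\x'(s)<0$. This contradicts criticality.

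Let $U$ be the union of the interior of the ball and its images under permutations. By symmetry, the closure of $U$ contains no critical point for $h_\Lambda$ when $\Lambda\geq\lambda$.

\medskip
\noindent\textbf{Step 4.} \emph{For large $\Lambda$, no critical point for $h_\Lambda$ is supported.}

Otherwise there are supported critical points $\x^\nu$ for some $\Lambda_\nu\to\infty$. Divide each $R_{\x^\nu}$ by the norm of its coefficient vector. Along a subsequence, $\x^\nu\to\bar\x\in Y\setminus U$ and the normalized polynomials converge to some $\bar R=\sum_k\bar c_kt^k\neq0$. By Lemma 1, $\bar R$ supports $\bar\x$. Its degree $d$ satisfies $1\leq d\leq K$, and $\bar\x$ is not a permutation of $\tx$.

\noindent\textbf{Case 1.} $\Delta(\bar\x)=\mathbf0$.

If $\bar R(0)=0$, Lemma 2(a) gives $m_d(\tx)\neq m_d(\bar\x)$, which is false. If $\bar R(0)>0$, Lemma 2(b) gives $\min_i\tilde x_i<\min_i\bar x_i$. Applied to $\tilde R$, it gives the opposite inequality.

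\noindent\textbf{Case 2.} $\Delta(\bar\x)\neq\mathbf0$.

Let $k$ be the first index with $\Delta_k(\bar\x)\neq0$. For $j\geq1$, the coefficient of $t^j$ in $R_{\x^\nu}$ is
\begin{equation}
-2\Lambda_\nu^{K+1-j}\Delta_j(\x^\nu)+O(1),
\end{equation}
and $\Delta$ is bounded on $Y$. The constant coefficient and the coefficients with $j>k$ are therefore negligible compared with the coefficient of $t^k$. It follows that $\bar R(0)=0$, $d\leq k$, and $\bar c_k\Delta_k(\bar\x)\leq0$. Lemma 2(a), with $\y=\tx$, gives $\bar c_d\Delta_d(\bar\x)>0$. This is impossible both for $d<k$ and for $d=k$.

From now on we fix such a $\Lambda\geq\lambda$.

\medskip
\noindent\textbf{Step 5.} \emph{Small perturbations preserve these properties.}

The regret $\max_i\max_{p_i'}[u_i(p_i',\p_{-i};g)-u_i(\p;g)]/v_i$ is continuous in $\p$ and vanishes exactly at Nash equilibria. It changes by at most $2\sup|g-g'|$ when $g$ is replaced by $g'$. For $h_\Lambda$, Step 1 shows that it is positive on the compact set $\{\x\in Y\setminus U:\Delta(\x)=\mathbf0\}$. Hence, for some $\delta\in(0,1)$, it is at least $\delta$ on $\{\x\in Y\setminus U:|\Delta(\x)|\leq\delta\}$. Let
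\begin{equation}
A=\{\z:\delta/4\leq|\z|\leq1+\max\nolimits_Y|\Delta|\}.
\end{equation}
There is $\epsilon\in(0,1)$ such that, whenever $\psi$ has support in $A$ and $\|\psi\|<\epsilon$, the function $h=h_\Lambda+\psi$ has the following properties.
\begin{enumerate}
\item[(P1)] $h\leq0$.
\item[(P2)] No critical point is supported, and none lies in $U$.
\item[(P3)] Every Nash equilibrium in $[0,1)^n$ is a permutation of $\tp$ or a critical point with $|\Delta|>\delta$.
\end{enumerate}
Property (P1) holds because $h_\Lambda\leq-\delta^2/16$ on $A$. A critical point violating (P2) must have $\Delta\in A$, by Steps 3 and 4. If such points existed along a sequence with $\|\psi\|\to0$, then Step 2 and Lemma 1 would give a limit that is critical for $h_\Lambda$ and is either supported or in the closure of $U$. This contradicts Steps 3 and 4. Property (P3) follows from Steps 1 and 2, (P2), and the bound on the regret.

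\medskip
\noindent\textbf{Step 6.} \emph{A perturbation of norm less than $\epsilon/2$ leaves finitely many critical points with $|\Delta|\geq\delta$, and at each of them every $x_i$ is a simple root of $R_\x$.}

Fix a partition of $N$ into $L\leq K$ groups, and let $\x(\bb)$ give odds $b_l$ to group $l$. Let $\bb$ range over the open set where its entries are positive and distinct and $\Delta(\x(\bb))\neq\mathbf0$. For $\mathbf a\in\mathbb R^K$, the criticality equations for $h_\Lambda(\z)+\mathbf a\cdot\z$ are
\begin{equation}\label{eq:sard}
R_{\x(\bb)}(b_l)+\sum_{k=1}^Ka_kb_l^k=0\qquad(l=1,\ldots,L),
\end{equation}
where $R_{\x(\bb)}$ is computed from $h_\Lambda$. The left sides are $C^1$ in $(\bb,\mathbf a)$, and their derivative in $\mathbf a$ has rank $L$. The solutions thus form a $C^1$ manifold of dimension $K$. By Sard's theorem, almost every $\mathbf a$ is a regular value of the projection of this manifold to $\mathbb R^K$. For such $\mathbf a$, the solutions $\bb$ are isolated.

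If $L=K$, the roots $b_l$ are simple because the degree is at most $K$. If $L<K$, add to (\ref{eq:sard}) the equation saying that a given $b_l$ is a multiple root. By Hermite interpolation, the derivative in $\mathbf a$ now has rank $L+1$. The solutions form a $C^1$ manifold of dimension $K-1$, whose projection has measure zero.

There are finitely many partitions. So, for almost every $\mathbf a$, every critical point has simple roots as its coordinates and is isolated among critical points with the same classes. A small change of a polynomial leaves exactly one root near each simple root. Nearby critical points must therefore have the same classes, and every critical point is isolated. Only finitely many lie in the compact set $Y_\delta=\{\x\in Y:|\Delta(\x)|\geq\delta\}$.

Let $\chi$ be a smooth function with support in $A$ that equals 1 near $\Delta(Y_\delta)$. We take $h^1(\z)=h_\Lambda(\z)+\chi(\z)\,\mathbf a\cdot\z$, with $\mathbf a$ as above and sufficiently small.

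\medskip
\noindent\textbf{Step 7.} \emph{After a further perturbation, no critical point with $|\Delta|>\delta$ is a Nash equilibrium.}

Two critical points for $h^1$ with the same $\Delta$ have the same polynomial, so they are permutations of each other by Lemma 2(c). Around the finitely many values of $\Delta$ at critical points with $|\Delta|>\delta$, choose disjoint closed balls contained in $A\cap\{|\z|>\delta\}$. We modify $h^1$ in each ball separately.

Let $V$ be one of these balls, centered at $\Delta(\x^*)$. Parametrize the profiles with the same classes as $\x^*$ by $\x(\bb)$, with $\x^*=\x(\bb^*)$, and let $n_l$ now denote the sizes of these classes. The Jacobian of $\bb\mapsto\Delta(\x(\bb))$ has linearly independent columns $n_l\boldsymbol\phi'(b_l)$. After shrinking $V$, there is therefore a smooth map $\beta$ on $V$ with $\beta(\Delta(\x(\bb)))=\bb$ for $\bb$ near $\bb^*$. Let $F(\bb)=\Phi(\x(\bb))$, computed from $h^1$. By (\ref{eq:grad}) and Step 6, $\bb^*$ is an isolated zero of $\nabla F$.

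Choose a smooth nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega>0$ on $(0,\infty)$, and $\omega=1$ on $[1,\infty)$. For small $\rho>0$, put
\begin{equation}
\theta_\rho(\bb)=\bb^*+\omega\!\left(\frac{|\bb-\bb^*|^2}{\rho^2}\right)(\bb-\bb^*).
\end{equation}
The derivative of $\theta_\rho$ is bounded uniformly in $\rho$. It is zero at $\bb^*$ and positive definite elsewhere. Hence, in a fixed neighborhood of $\bb^*$, the gradient of $F\circ\theta_\rho$ vanishes only at $\bb^*$, and \emph{the Hessian of $F\circ\theta_\rho$ at $\bb^*$ is zero}. The difference $E_\rho=F\circ\theta_\rho-F$ vanishes for $|\bb-\bb^*|\geq\rho$, and we extend it by zero. Since $\nabla F(\bb^*)=\mathbf0$, we have $\|E_\rho\|=O(\rho)$.

Let $\chi_V$ be a fixed smooth function, with support in the interior of $V$, that equals 1 near the center. Add $\chi_V\cdot(E_\rho\circ\beta)$ to $h^1$. This is a $C^2$ perturbation of norm $O(\rho)$. For the new function, $\Phi(\x(\bb))=F(\theta_\rho(\bb))$ in a fixed neighborhood of $\bb^*$. We take $\rho$ small enough that the perturbations in all the balls have total norm below $\epsilon/2$, so that (P1)--(P3) hold.

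By compactness, as $\rho\to0$, the new critical points with $\Delta\in V$ approach permutations of $\x^*$, and their polynomials approach $R_{\x^*}$. The roots $b_l^*$ are simple. For small $\rho$, each such critical point is therefore a permutation of some $\x(\bb)$ with $\bb$ near $\bb^*$. The gradient of $F\circ\theta_\rho$ vanishes at this $\bb$, so $\bb=\bb^*$. It remains to show that $\x^*$, which is still critical, is not an equilibrium.

By (P2), $\x^*$ is not supported. Its coordinates are positive and $R_{\x^*}(0)=1$, so some class $l$ has $n_l\geq2$ and $R_{\x^*}'(b_l^*)>0$. With $h$ denoting the final function, put
\begin{equation}
\alpha=\frac{R_{\x^*}'(b_l^*)}{b_l^*(1+b_l^*)}>0,\qquad
\xi=\boldsymbol\phi'(b_l^*)^{\top}\,\nabla^2h(\Delta(\x^*))\,\boldsymbol\phi'(b_l^*).
\end{equation}
For distinct users $i$ and $j$ in this class, differentiating (\ref{eq:grad}) at $\x^*$ gives $\partial_i^2\Phi=\alpha+\xi$ and $\partial_i\partial_j\Phi=\xi$. The second derivative of $\Phi(\x(\bb))$ in $b_l$ is zero at $\bb^*$, so $n_l\alpha+n_l^2\xi=0$. Consequently,
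\begin{equation}
\frac{\partial^2\Phi}{\partial x_i^2}(\x^*)=\alpha\Big(1-\frac1{n_l}\Big)>0 .
\end{equation}
User $i$ gains from a small unilateral move. Neither $\x^*$ nor any permutation of it is an equilibrium.

\medskip
\noindent\textbf{Step 8.} \emph{The resulting $g$ fully implements $\tp$.}

By (P1), $g$ is regular and $g(\tp)=0$. By (P3) and Step 7, every Nash equilibrium in $[0,1)^n$ is a permutation of $\tp$. The continuous function $\Psi$ has a positive maximum on $[0,1]^n$ and vanishes on the boundary, so an interior Nash equilibrium exists. By symmetry, all permutations of $\tp$ are Nash equilibria. If exactly one user has $p_i=1$, that user earns zero and would earn a positive payoff with any $p_i\in(0,1)$. The remaining profiles are the collapse equilibria.

\end{document}
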